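\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{A critical coefficient contrast for quasi-compact difference schemes
solving variable-coefficient Riesz fractional diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Crank--Nicolson quasi-compact scheme for $d$-dimensional Riesz
space fractional diffusion equations of orders $\alpha_i\in(1,2)$, in which a
coefficient $e(x,t)$ multiplies the time derivative. She, Zhang, Gu and
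Serra-Capizzano proved that two-sided $\tau$-preconditioned GMRES solves each
time level at a mesh-independent rate whenever $0<\check e\le e\le\hat e$, with
no smoothness assumption and no step restriction. We determine, up to absolute
constants, the contrasts $\hat e/\check e$ for which these hypotheses also
control the whole computation. Let $\vartheta=\max_i\alpha_i^2(2-\alpha_i)$. If
$\hat e/\check e\le4\cdot10^4\vartheta^{-2}$, the scheme is stable in the energy
norm for all step sizes and in every dimension. If
$\hat e/\check e\ge10^{10}\vartheta^{-2}$, then for suitable ratios
$\Delta t/h_i^{\alpha_i}$ and on all sufficiently fine grids, a coefficient that
varies at only three nodes makes it exponentially unstable. For solutions with a
smooth zero extension, the scheme converges with full order for every continuous
positive coefficient. Yet in one dimension, a high-contrast coefficient with a
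single point of discontinuity makes it diverge along a sequence of meshes for a
generic solution of that class.
\end{abstract}

\noindent\textbf{Key words.} Quasi-compact scheme; Riesz space fractional
diffusion equation; Numerical range; Toeplitz matrix; Instability

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11; 65M06; 65M12

\section{Introduction}\label{sec:intro}

Space fractional diffusion equations describe transport in which long jumps
cannot be neglected. When the medium retains part of the transported substance,
as in the sorption of a solute, the time derivative carries a retardation
coefficient that may vary in space and time. This leads to the $d$-dimensional
Riesz space fractional diffusion equation (RSFDE)
\begin{equation}\label{RSFDE}
\left\{
\begin{aligned}
&e(x,t)\,\partial_tu=\sum_{i=1}^d\kappa_i\,\partial_{x_i}^{\alpha_i}u+f(x,t),
 &&(x,t)\in\Omega\times(0,T],\\
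&u(x,t)=0,&&x\notin\Omega,\\
&u(x,0)=\psi(x),&&x\in\Omega.
\end{aligned}\right.
\end{equation}
Here $\Omega=\prod_{i=1}^d(L_i,R_i)$, $1<\alpha_i<2$, the constants
$\kappa_i\ge0$ do not all vanish, and the Riesz derivative
$\partial_{x_i}^{\alpha_i}$ is the Fourier multiplier $-|\xi_i|^{\alpha_i}$.
We assume throughout that
\begin{equation}\label{bounds}
0<\check e\le e(x,t)\le\hat e<\infty ,
\end{equation}
and we call $\hat e/\check e$ the contrast. Since the spatial operator is
symmetric, \eqref{RSFDE} is well posed in the energy space for every measurable
coefficient satisfying \eqref{bounds}; see Arendt et al.\ \cite{ADLO}.

Several difference schemes are available. \c{C}elik and Duman \cite{CD} combined
fractional centered differences with the Crank--Nicolson method. Hao, Sun and Cao
\cite{HSC} obtained fourth order in space by applying a three-point average to
the equation, which is the quasi-compact technique. Lin, Ng and Sun \cite{LNS}
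analyzed high-order Crank--Nicolson schemes under conditions on a variable
coefficient. Zhang et al.\ \cite{Zhang} introduced the quasi-compact scheme for
\eqref{RSFDE} and studied its stability and convergence for $d=1,2$. As reported
in \cite[Remark 1]{HQHL}, that analysis needs a small spatial step. Huang, Qu,
Hon and Lei \cite{HQHL} avoided the restriction by changing to a fourth-order
scheme with a symmetric matrix. They proved its convergence for smooth solutions
under \eqref{bounds} alone.

For the linear systems of the quasi-compact scheme, She, Zhang, Gu and
Serra-Capizzano \cite{She} proposed a $\tau$-preconditioner in every dimension.
Building on the spectral bound of Huang et al.\ \cite{HLNS}, they located the
numerical range of the two-sided preconditioned matrix and deduced a GMRES
convergence factor that depends only on the contrast \cite[Theorem 3.7]{She}. A
main point of their theorem is that \eqref{bounds} is its only hypothesis on $e$
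and that the time step is arbitrary. However, the theorem concerns a single time
level. It is natural to ask whether it can be completed to a stability or
convergence theorem for the whole method under the same hypotheses.

We show that this is possible up to a finite critical contrast $\chi_*$, and we
find the order of $\chi_*$. Put
\begin{equation}\label{theta}
\vartheta(\alpha)=\alpha^2(2-\alpha),\qquad
\vartheta=\max_{1\le i\le d}\vartheta(\alpha_i)\le\frac{32}{27}.
\end{equation}
Let $\chi_*$ be the supremum of the contrasts for which the scheme is stable in
the energy norm, uniformly over all coefficients, grid sizes and mesh ratios
(Definition~\ref{def:crit}). Our main result is that, in every dimension,
\begin{equation}\label{main}
\frac{4\cdot10^4}{\vartheta^2}\le\chi_*\le\frac{10^{10}}{\vartheta^2}.
\end{equation}

The lower bound needs no smoothness and no step restriction, and it always covers
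contrasts up to $2.8\cdot10^4$. Its proof also gives full-order convergence on
all meshes for every continuous coefficient, provided the solution has a smooth
zero extension. The upper bound comes from an explicit coefficient that takes two
values, has a period of three time steps, and varies only at three nodes next to
the boundary. For mesh ratios $\Delta t/h_i^{\alpha_i}$ in a suitable range, it
produces exponential growth in every norm. From it we build a fixed coefficient
in one dimension, smooth except at one point, for which the errors along a
sequence of meshes exceed $\exp(\Delta t^{-\gamma})$ for every $\gamma<1$ and a
generic smooth solution. Finally, in one dimension, instability at high contrast
persists for every averaging matrix $\operatorname{tridiag}(\beta,1-2\beta,\beta)$
with $0<\beta<1/4$ and all symmetric Toeplitz weights with a nonnegative symbol
and a power-law tail. To our knowledge, neither bound in \eqref{main}, nor the
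finiteness of $\chi_*$, was known.

Two classical ideas enter the proofs. The stability argument is a form of the
circle criterion of control theory \cite{Zames}. The quantity that drives the
instability is the defect in Kolmogorov's cycle criterion for reversibility
\cite{Kelly}. It has also long been known that the trapezoidal rule can misbehave
on nonautonomous problems \cite{Gourlay}. The cause here is different, since the
same time stepping is stable at every contrast when the spatial matrix is
symmetric.

Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:stable} encloses the
numerical range of its spatial matrix in a thin sector and proves stability.
Section~\ref{sec:unstable} constructs the unstable examples, and
Section~\ref{sec:end} concludes. Appendices A and B contain two computations.

\section{Quasi-compact scheme in multi-dimensional cases}\label{sec:scheme}

Let $\Delta t=T/M$, $t_m=m\Delta t$ and $h_i=(R_i-L_i)/(N+1)$. Vectors in
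$\mathbb R^{N^d}$ are indexed by the interior nodes of the uniform grid. We write
$\|v\|$ for the Euclidean norm, $\|v\|_X^2=v^*Xv$ for a symmetric positive
definite $X$, and $\|v\|_{L_2}=(h_1\cdots h_d)^{1/2}\|v\|$. Inequalities between
symmetric matrices refer to their quadratic forms.

The fractional centered weights $s_j=s_{-j}$ of order $\alpha$ are the Fourier
coefficients of $|2\sin(\theta/2)|^\alpha$. They satisfy \cite{CD}
\begin{equation}\label{weights}
s_0=\frac{\Gamma(\alpha+1)}{\Gamma(\alpha/2+1)^2},\qquad
s_{j+1}=\frac{j-\alpha/2}{j+1+\alpha/2}\,s_j\quad(j\ge0),\qquad
\sum_{j\in\mathbb Z}s_j=0 .
\end{equation}
Hence $s_j<0$ for $j\neq0$, and $j^{1+\alpha}s_j$ has a negative limit as
$j\to\infty$. Define the $N\times N$ matrices
\[
S_\alpha=[s_{i-j}],\qquad
B_\alpha=I+\frac{\alpha}{24}\operatorname{tridiag}(1,-2,1),\qquad
K_\alpha=B_\alpha^{-1}S_\alpha .
\]
Their generating functions give $0<S_\alpha\le2^\alpha I$ and
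$\frac23I\le(1-\alpha/6)I\le B_\alpha\le I$. In particular,
\begin{equation}\label{norm}
\|K_\alpha\|\le\Lambda_\alpha:=\frac{2^\alpha}{1-\alpha/6}.
\end{equation}

For an $N\times N$ matrix $X$, let $X^{[i]}$ be the Kronecker product that acts as
$X$ in direction $i$ and as the identity in the other directions. With the mesh
ratios $\eta_i=\kappa_i\Delta t/(2h_i^{\alpha_i})$, put
\[
B=\prod_{i=1}^dB_{\alpha_i}^{[i]},\qquad
K=\sum_{i=1}^d\eta_iK_{\alpha_i}^{[i]},\qquad
H=\sum_{i=1}^d\eta_iS_{\alpha_i}^{[i]} .
\]
Let $\mathcal H_i$ be the three-point average in direction $i$ with weights
$(\alpha_i/24,\,1-\alpha_i/12,\,\alpha_i/24)$. Let $F^m$ collect the interior
nodal values of $\mathcal H_1\cdots\mathcal H_df(\cdot,t_{m+1/2})$, and let $E_m$
be the diagonal matrix of the interior nodal values of $e(\cdot,t_{m+1/2})$.
After multiplication by $B^{-1}$, the scheme \cite[Eq.~(2.3)]{She} reads
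\begin{equation}\label{scheme}
E_m(u^{m+1}-u^m)+K(u^{m+1}+u^m)=g^m,\qquad g^m=\Delta t\,B^{-1}F^m,
\end{equation}
where $u^0$ consists of the nodal values of $\psi$. The matrix preconditioned in
\cite{She} is $E_m+K$. Up to scaling, $\|\cdot\|_H$ is the discrete energy norm.

\begin{definition}\label{def:crit}
Fix $d$ and $\alpha_1,\dots,\alpha_d$. The critical contrast $\chi_*$ is the
supremum of those $\chi\ge1$ for which there is a constant $C$ with the following
property. For all $N$, all $\eta_1,\dots,\eta_d>0$, and all diagonal matrices
$E_m$ with entries in a common interval $[\check e,\chi\check e]$, $\check e>0$,
the solutions of \eqref{scheme} with $g^m=0$ satisfy $\|u^n\|_H\le C\|u^0\|_H$
for all $n$.
\end{definition}

If $K$ were symmetric, multiplying the homogeneous scheme by $u^{m+1}-u^m$ would
show that $\|u^m\|_K$ is nonincreasing at every contrast. This happens in the
classical case $\alpha=2$, where $B_\alpha$ and $S_\alpha$ commute. For
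fractional orders, the truncation at the boundary destroys the commutativity.

\section{Numerical range based stability estimate}\label{sec:stable}

We begin with three lemmas. The first measures the asymmetry of $K_\alpha$.

\begin{lemma}\label{lem:sector}
For $1<\alpha<2$, $N\ge1$ and $v\in\mathbb C^N$,
\[
\frac25\,v^*S_\alpha v\le\Re v^*K_\alpha v\le\frac32\,v^*S_\alpha v,\qquad
|\Im v^*K_\alpha v|\le\frac{\vartheta(\alpha)}{104}\,\Re v^*K_\alpha v .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\alpha/2$ and $\beta=\sigma/12$, so that
$\vartheta(\alpha)=8\sigma^2(1-\sigma)$. Write
$(1-z)^\sigma=\sum_{n\ge0}c_nz^n$ and $\gamma^2=\sum_{n\ge2}c_n^2$. Then $c_0=1$,
$c_1=-\sigma$ and $|c_2|=\sigma(1-\sigma)/2$. By Parseval's identity and Jensen's
inequality,
\begin{equation}\label{s0}
1+\sigma^2+\gamma^2=s_0\le2 .
\end{equation}
Since $c_{n+1}/c_n=(n-\sigma)/(n+1)$, the quotient $\gamma^2/c_2^2$ decreases with
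$\sigma$. At $\sigma=1/2$ we have $s_0=4/\pi$, and the quotient equals
$64(4/\pi-5/4)<1.22^2$. Therefore
\begin{equation}\label{gamma}
\gamma\le0.61\,\sigma(1-\sigma).
\end{equation}

For finitely supported sequences on $\mathbb Z$, define
\[
\langle x,y\rangle=\sum_{i,j}\overline{x_i}\,s_{i-j}\,y_j
=\sum_n\overline{(c*x)_n}\,(c*y)_n,\qquad |x|_s^2=\langle x,x\rangle .
\]
Let $x=B_\alpha^{-1}v$, and extend $x$ and $v$ by zero. Then
$v^*K_\alpha v=\langle x,v\rangle$. The sequence $\xi=c*x$ is supported in
$n\ge1$, with $\xi_1=x_1$ and $\|\xi\|=|x|_s$. Hence $|x_1|\le|x|_s$. If
$\mathbf 1_j$ denotes the unit sequence at $j$, then
\[
x_1\langle x,\mathbf 1_0\rangle=-\sigma|x_1|^2+r_1,\qquad
|r_1|=\Big|\xi_1\sum_{n\ge2}c_n\overline{\xi_n}\Big|\le\frac\gamma2|x|_s^2 .
\]
By reflection, $|x_N|\le|x|_s$ and
$x_N\langle x,\mathbf 1_{N+1}\rangle=-\sigma|x_N|^2+r_2$, with the same bound on
$r_2$.

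Let $\mathcal B$ be convolution with $(\beta,1-2\beta,\beta)$ on $\mathbb Z$. Its
symbol takes values in $[1-4\beta,1]$, and
\begin{equation}\label{trunc}
v=\mathcal Bx-\beta x_1\mathbf 1_0-\beta x_N\mathbf 1_{N+1}.
\end{equation}
It follows that
\[
\langle x,v\rangle=\langle x,\mathcal Bx\rangle
+\beta\sigma(|x_1|^2+|x_N|^2)-\beta(r_1+r_2),
\]
where $\langle x,\mathcal Bx\rangle$ is real and at least $(1-4\beta)|x|_s^2$. By
\eqref{gamma}, $\beta(4+\gamma)\le1/3$. Thus
\[
\Re\langle x,v\rangle\ge\tfrac23|x|_s^2,\qquad
|\Im\langle x,v\rangle|\le\beta\gamma|x|_s^2 .
\]
The sector bound follows from
$\frac32\beta\gamma\le0.61\,\vartheta(\alpha)/64\le\vartheta(\alpha)/104$.

The Cauchy--Schwarz inequality now gives $|x|_s\le\frac32|v|_s$, and then
$\Re\langle x,v\rangle\le\frac32|v|_s^2$. Finally, \eqref{trunc} and \eqref{s0}
give $|v|_s\le(1+2\beta\sqrt{s_0})|x|_s\le\frac54|x|_s$. Hence
$\Re\langle x,v\rangle\ge\frac23\cdot\frac{16}{25}|v|_s^2\ge\frac25|v|_s^2$.
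\end{proof}

Set $\nu=\vartheta/104<0.012$. Summing Lemma~\ref{lem:sector} over all grid lines
gives, for $v\in\mathbb C^{N^d}$,
\begin{equation}\label{sector}
\tfrac25\|v\|_H^2\le\Re v^*Kv\le\tfrac32\|v\|_H^2,\qquad
|\Im v^*Kv|\le\nu\,\Re v^*Kv .
\end{equation}
In particular, $\det(E+K)>0$ for every positive diagonal $E$, because $E+K$ is
real with a positive definite symmetric part.

\begin{lemma}\label{lem:compare}
For every $w\in\mathbb R^{N^d}$,
\[
\|Hw\|\le3\|Kw\|,\qquad \|Kw\|^2\le2\,(Hw)^\top Kw .
\]
\end{lemma}

\begin{proof}
Abbreviate $K_i=K_{\alpha_i}^{[i]}$ and $S_i=S_{\alpha_i}^{[i]}$. Since the
$\eta_i$ are nonnegative, it suffices to show that, for all $i$ and $j$,
\begin{equation}\label{pairs}
(S_iw)^\top S_jw\le9\,(K_iw)^\top K_jw,\qquad
(K_iw)^\top K_jw\le2\,(S_iw)^\top K_jw .
\end{equation}
For $i=j$, this follows from $S_i=B_{\alpha_i}^{[i]}K_i$ and
$\frac23I\le B_{\alpha_i}\le I$.

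For $i\ne j$, split $K_i=P_i+Q_i$ into its symmetric and skew-symmetric parts. By
Lemma~\ref{lem:sector},
\[
\tfrac23P_i\le S_i\le\tfrac52P_i,\qquad \|P_i^{-1/2}Q_iP_i^{-1/2}\|\le\nu .
\]
Matrices with different indices act on different tensor factors. Hence $P_iQ_j$,
$Q_iP_j$ and $S_iQ_j$ are skew-symmetric. With $p=w^\top P_iP_jw\ge0$, we obtain
\begin{gather*}
(K_iw)^\top K_jw=p-w^\top Q_iQ_jw\in[(1-\nu^2)p,\,(1+\nu^2)p],\\
(S_iw)^\top K_jw=w^\top S_iP_jw\ge\tfrac23p,\qquad
(S_iw)^\top S_jw\le\tfrac{25}4p .
\end{gather*}
These estimates imply \eqref{pairs}.
\end{proof}

For a sequence $(u^m)$ of real vectors, we write
\[
q^m=u^{m+1}-u^m,\qquad w^m=u^{m+1}+u^m,\qquad y^m=Kw^m .
\]
For symmetric $K$, the sum of the products $(q^m)^\top y^m$ would telescope. The
next lemma replaces that identity.

\begin{lemma}\label{lem:orth}
If $(u^m)_{m\in\mathbb Z}$ is square summable and $G$ is a positive diagonal
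matrix, then
\[
\Big|\sum_{m\in\mathbb Z}(q^m)^\top y^m\Big|
\le\frac\nu2\sum_{m\in\mathbb Z}\big(\|q^m\|_G^2+\|y^m\|_{G^{-1}}^2\big).
\]
\end{lemma}

\begin{proof}
Let $\widehat u(\theta)=\sum_mu^m\exp(-\mathrm im\theta)$. Then
$\widehat q=(\exp(\mathrm i\theta)-1)\widehat u$ and
$\widehat y=(\exp(\mathrm i\theta)+1)K\widehat u$. Hence
$\widehat q^{\,*}\widehat y=-2\mathrm i\sin\theta\;\widehat u^{\,*}K\widehat u$. By
\eqref{sector},
\[
|\Re\widehat q^{\,*}\widehat y|\le\nu\,|\widehat q^{\,*}\widehat y|
\le\frac\nu2\big(\|\widehat q\|_G^2+\|\widehat y\|_{G^{-1}}^2\big).
\]
Integrate in $\theta$ and apply Parseval's identity.
\end{proof}

We can now prove stability. The hypothesis restricts only the variation of $e$ in
time at each node.

\begin{theorem}\label{thm:stable}
Let $1\le\chi\le4\cdot10^4\vartheta^{-2}$. Let $G$ be a positive diagonal matrix
with condition number $\omega$, and suppose that
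$\chi^{-1/2}G\le E_m\le\chi^{1/2}G$ for $0\le m<n$. Then, for all $d$, $N$ and
$\Delta t$, the solution of \eqref{scheme} satisfies
\begin{equation}\label{stabG}
\|u^n\|_H^2\le7\omega\|u^0\|_H^2
+100\sqrt{\omega\chi}\sum_{m=0}^{n-1}\|g^m\|_{G^{-1}}^2 .
\end{equation}
In particular, if $\hat e/\check e\le4\cdot10^4\vartheta^{-2}$, then
\begin{equation}\label{stab}
\|u^n\|_H^2\le7\|u^0\|_H^2+\frac{100}{\check e}\sum_{m=0}^{n-1}\|g^m\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=\sqrt{\lambda_{\min}(G)\lambda_{\max}(G)}$. Extend $u^0,\dots,u^n$ to
all integer indices by requiring
\[
y^m=\lambda q^m\quad(m<0),\qquad y^m=-Gq^m\quad(m\ge n).
\]
The extension is generated backward by $(\lambda I+K)^{-1}(\lambda I-K)$ and
forward by $(G+K)^{-1}(G-K)$. Since $K+K^\top>0$, these matrices are strict
contractions in $\|\cdot\|$ and $\|\cdot\|_G$, respectively. The extended sequence
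therefore decays geometrically in both directions. Lemma~\ref{lem:orth} gives
\begin{equation}\label{Phi}
\sum_{m\in\mathbb Z}\Phi_m\ge0,\qquad
\Phi_m:=(q^m)^\top y^m+\frac\nu2\big(\|q^m\|_G^2+\|y^m\|_{G^{-1}}^2\big).
\end{equation}
We estimate three parts of this sum, using
$(q^m)^\top Hw^m=\|u^{m+1}\|_H^2-\|u^m\|_H^2$.

For $m<0$, the relation $y^m=\lambda q^m$ and Lemma~\ref{lem:compare} give
\[
\Phi_m\le(1+\nu\sqrt\omega)\,\lambda^{-1}\|y^m\|^2
\le2(1+\nu)\sqrt\omega\,(q^m)^\top Hw^m .
\]
Hence
\begin{equation}\label{past}
\sum_{m<0}\Phi_m\le2(1+\nu)\sqrt\omega\,\|u^0\|_H^2 .
\end{equation}

For $m\ge n$, we have $\Phi_m=-(1-\nu)\|q^m\|_G^2$. By Lemma~\ref{lem:compare},
\[
-(q^m)^\top Hw^m\le3\|q^m\|\,\|Gq^m\|\le3\sqrt\omega\,\|q^m\|_G^2 .
\]
Hence
\begin{equation}\label{future}
\sum_{m\ge n}\Phi_m\le-\frac{1-\nu}{3\sqrt\omega}\,\|u^n\|_H^2 .
\end{equation}

For $0\le m<n$, put $\zeta=2\sqrt\chi/(1+\chi)\in[\chi^{-1/2},1]$. The bound on
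$\chi$ gives
\[
\frac\nu\zeta=\frac\nu2\big(\chi^{1/2}+\chi^{-1/2}\big)
\le\frac{100}{104}+0.006<0.968,
\]
so $\zeta-\nu\ge0.032\,\chi^{-1/2}$. At a fixed node, let $a$, $b$, $r$ and
$\varrho$ be the entries of $G^{1/2}q^m$, $G^{-1/2}y^m$, $G^{-1/2}g^m$ and
$G^{-1}E_m$. The scheme says that $b-r=-\varrho a$, and the hypothesis gives
$\zeta(1+\varrho^2)\le2\varrho$. Thus
\[
\frac\zeta2\big(a^2+(b-r)^2\big)\le\varrho a^2=a(r-b).
\]
With $R^2=a^2+b^2$, this yields
\[
ab+\frac\nu2R^2\le(a+\zeta b)r-\frac{\zeta-\nu}2R^2
\le\sqrt2\,|r|R-\frac{\zeta-\nu}2R^2\le\frac{r^2}{\zeta-\nu}.
\]
Summing over the nodes, we get
\begin{equation}\label{present}
\Phi_m\le\frac{\sqrt\chi}{0.032}\,\|g^m\|_{G^{-1}}^2\qquad(0\le m<n).
\end{equation}

Insert \eqref{past}--\eqref{present} into \eqref{Phi}. Since
$6(1+\nu)/(1-\nu)<7$ and $3/(0.032(1-\nu))<100$, we obtain \eqref{stabG}. The
choice $G=\sqrt{\check e\hat e}\,I$, $\chi=\hat e/\check e$ gives \eqref{stab}.
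\end{proof}

Let $\mathcal U$ be the space of $C^\infty$ functions on $\mathbb R^d\times[0,T]$
that vanish for $x\notin\Omega$. With the $C^k$ norms, it is a Fr\'echet space.
Given $e$, each $u\in\mathcal U$ determines $\psi$ and $f$ on $\bar\Omega$ through
\eqref{RSFDE}. Let $U^m$ be the nodal values of $u(\cdot,t_m)$, let $u^m$ be the
numerical solution for these data, and put
\[
\operatorname{Err}_{N,M}(u)=\max_{0\le m\le M}\|U^m-u^m\|_{L_2}.
\]

\begin{corollary}\label{cor:conv}
Let $u\in\mathcal U$, and let $e$ satisfy \eqref{bounds} and one of the following:
\begin{enumerate}
\item[(a)] $\sup_te(x,t)\le4\cdot10^4\vartheta^{-2}\inf_te(x,t)$ for every
$x\in\Omega$;
\item[(b)] $e$ is continuous on $\bar\Omega\times[0,T]$.
\end{enumerate}
Then $\operatorname{Err}_{N,M}(u)\le C(\Delta t^2+\sum_ih_i^4)$ for all $N$ and
$M$, with $C$ independent of $N$ and $M$.
\end{corollary}

\begin{proof}
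By Appendix B, the error solves \eqref{scheme} with zero initial value and
right-hand side $\Delta tB^{-1}R^m$, where
$\|R^m\|_\infty\le C(\Delta t^2+\sum_ih_i^4)$. In case (a), apply \eqref{stabG}
with $G$ formed from the nodal values of $(\sup_te\,\inf_te)^{1/2}$. As
$\check eI\le G\le\hat eI$, this gives
\[
\|U^n-u^n\|_H^2\le C\Delta t\max_m\|R^m\|^2 .
\]
In case (b), uniform continuity splits $[0,T]$ into finitely many intervals,
independent of the mesh, on each of which (a) holds. Group the steps according to
the interval that contains $t_{m+1/2}$. Applying \eqref{stabG} to the groups in
turn gives the same estimate.

Finally, Gershgorin's theorem and \eqref{weights} give
$\lambda_{\min}(S_\alpha)\ge2\sum_{j\ge N}|s_j|\ge cN^{-\alpha}$. Hence
$H\ge c'\Delta t\,I$ with $c'>0$ independent of the mesh, and the claim follows.
\end{proof}

\begin{remark}\label{rem:growth}
At an arbitrary contrast, \eqref{sector} still limits the rate of growth. Let $P$
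and $Q$ be the symmetric and skew-symmetric parts of $K$, and let $g^m=0$.
Multiplying \eqref{scheme} by $q^m$ gives
\[
\|u^{m+1}\|_P^2-\|u^m\|_P^2\le-2(u^{m+1})^\top Qu^m\le2\nu\|u^{m+1}\|_P\|u^m\|_P .
\]
Since $\nu+\sqrt{1+\nu^2}\le\exp\nu$, it follows that
$\|u^n\|_H\le2\exp(n\vartheta/104)\|u^0\|_H$.
\end{remark}

\section{Instability results}\label{sec:unstable}

For a real matrix $A$ and distinct indices $i,j,l$, define the cycle defect
\[
\mathcal D_A(i,j,l)=A_{ij}A_{jl}A_{li}-A_{il}A_{lj}A_{ji}.
\]
It vanishes when $A$ is symmetric, and it changes sign when the order of the
indices is reversed. When it is nonzero, put
\[
\delta_A(i,j,l)=\frac{2\,|\mathcal D_A(i,j,l)|}
{A_{ij}^2+A_{ji}^2+A_{jl}^2+A_{lj}^2+A_{li}^2+A_{il}^2}.
\]
The first lemma turns one nonzero defect into a growing solution. In this lemma,
$K$ is an arbitrary real square matrix.

\begin{lemma}\label{lem:cycle}
Suppose that $\|K\|\le\Lambda$ and $\mathcal D_K(j_0,j_1,j_2)<0$. Let
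\[
0<\varepsilon\le\frac{\delta_K(j_0,j_1,j_2)}\Lambda,\qquad
0<\check e\le\frac{\varepsilon\Lambda}2,\qquad
\hat e\ge\frac{10\Lambda}\varepsilon .
\]
Let $E_m$ be diagonal, with the entry $\check e$ at index $j_{m\bmod3}$ and
$\hat e$ at all other indices. Assume that $\det(E_m+K)>0$ for $m=0,1,2$. Then
there are a real vector $u^0\ne0$ and a number $\mu>\exp(\varepsilon/10)$ such that
the solution of \eqref{scheme} with $g^m=0$ satisfies $u^{3n}=(-\mu)^nu^0$ for all
$n\ge0$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, consider
\[
Z(t)=\operatorname{diag}(E_0,E_1,E_2)+C_t\otimes K,\qquad
C_t=[\,t+\operatorname{sgn}(a-b)\,]_{a,b=0}^2 .
\]
The matrix $C_1$ is lower triangular with unit diagonal. Hence
$\det Z(1)=\prod_{m=0}^2\det(E_m+K)>0$. We claim that $\det Z(t_0)<0$ for
$t_0=\varepsilon/20$.

Let $A=[K_{j_aj_b}]_{a,b=0}^2$ and
\[
X=\begin{bmatrix}0&-A_{01}&-A_{02}\\A_{10}&0&-A_{12}\\A_{20}&A_{21}&0\end{bmatrix},
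\qquad\det X=\mathcal D_K(j_0,j_1,j_2)<0 .
\]
The product of the two largest singular values of $X$ is at most $\|X\|_F^2/2$.
Therefore
\[
\sigma_{\min}(X)\ge\delta_K(j_0,j_1,j_2)\ge\varepsilon\Lambda .
\]
Each column of $X$ has norm at most $\Lambda$, so $\varepsilon\le1$. Consequently
$\|C_{t_0}\|\le\sqrt3+3t_0<1.9$.

Permute rows and columns simultaneously so that the three entries $\check e$ come
first. Then $Z(t_0)$ becomes
\[
\begin{bmatrix}X+\check eI+t_0A&Z_{12}\\Z_{21}&\hat eI+Z_{22}\end{bmatrix},\qquad
\|Z_{12}\|,\ \|Z_{21}\|,\ \|Z_{22}\|\le1.9\Lambda\le0.19\,\hat e .
\]
The lower right block has a positive determinant. Its Schur complement is $X+Y$,
where
\[
\|Y\|\le\check e+t_0\Lambda+\frac{(1.9\Lambda)^2}{0.81\,\hat e}
\le(0.5+0.05+0.446)\,\varepsilon\Lambda<\sigma_{\min}(X).
\]
Thus $X+sY$ is nonsingular for $0\le s\le1$, and $\det(X+Y)<0$. This proves the
claim.

By continuity, there is a $t\in(t_0,1)$ for which $Z(t)$ has a nonzero real null
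vector $(q^0,q^1,q^2)$. Put
\[
\Sigma=q^0+q^1+q^2,\qquad u^0=\frac{t-1}2\,\Sigma,\qquad
u^{a+1}=u^a+q^a\quad(a=0,1,2).
\]
Then $u^{a+1}+u^a=\sum_b(C_t)_{ab}q^b$. The three block rows of the null vector
equation are therefore the first three steps of the homogeneous scheme. These
steps are uniquely solvable, so $u^0=0$ would force $q^0=q^1=q^2=0$. Hence
$u^0\neq0$. Moreover,
\[
u^3=\frac{t+1}2\,\Sigma=-\mu u^0,\qquad
\mu=\frac{1+t}{1-t}\ge\exp(2t)>\exp(\varepsilon/10).
\]
The periodicity of $E_m$ completes the proof.
\end{proof}

To find a nonzero defect, we compute the entries of the spatial matrix near the
boundary. We allow general weights for later use.

\begin{lemma}\label{lem:entries}
Let $0<\beta<1/4$, and define $\rho\in(0,1)$ by $\beta=\rho/(1+\rho)^2$. Let
$(s_j)$ be any real, even, absolutely summable sequence, and let $k_j$ be the
Fourier coefficients of
$\sum_ls_l\exp(\mathrm il\theta)/(1-2\beta+2\beta\cos\theta)$. Put
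\[
K^{(N)}=\operatorname{tridiag}(\beta,1-2\beta,\beta)^{-1}\,[s_{i-j}]_{i,j=1}^N .
\]
Then, for fixed $i,j\ge1$,
\begin{equation}\label{limit}
\lim_{N\to\infty}K^{(N)}_{ij}=K^\infty_{ij}:=k_{i-j}-(-\rho)^ik_j .
\end{equation}
\end{lemma}

\begin{proof}
The sequence $(k_l)$ is even, tends to zero, and satisfies
$\beta k_{l-1}+(1-2\beta)k_l+\beta k_{l+1}=s_l$. The sequence $(-\rho)^l$ solves
the homogeneous recurrence, and the expression in \eqref{limit} vanishes at $i=0$.
Hence, for $N\ge j$,
\[
\operatorname{tridiag}(\beta,1-2\beta,\beta)\,
\big(K^\infty_{ij}-K^{(N)}_{ij}\big)_{i=1}^N
=-\beta K^\infty_{N+1,j}\,(0,\dots,0,1)^\top .
\]
The right-hand side tends to zero, and the inverse of the tridiagonal matrix has
norm at most $(1-4\beta)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:defect}
For each $\alpha\in(1,2)$ there is an $N_0(\alpha)$ such that, for all
$N\ge N_0(\alpha)$,
\[
\mathcal D_{K_\alpha}(1,2,3)>0,\qquad
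\delta_{K_\alpha}(1,2,3)>\frac{\vartheta(\alpha)}{22000}\,\Lambda_\alpha .
\]
\end{lemma}

The proof is an evaluation of \eqref{limit} and is given in Appendix A.

\begin{example}\label{ex:coef}
Choose a direction $i$ with $\eta_i>0$ and any interior grid line in that
direction. Let $z_1,z_2,z_3$ be its first three interior nodes, counted from the
boundary $x_i=L_i$. At time $t_{m+1/2}$, let $e=\check e$ at the node
$z_{3-(m\bmod3)}$, and let $e=\hat e$ at all other nodes. The low value thus visits
$z_3,z_2,z_1,z_3,\dots$ in turn.
\end{example}

\begin{theorem}\label{thm:unstable}
In Example~\ref{ex:coef}, let $N\ge N_0(\alpha_i)$ and put
\[
\Lambda=\sum_{l=1}^d\eta_l\Lambda_{\alpha_l},\qquad
\varepsilon=\frac{\eta_i\Lambda_{\alpha_i}}\Lambda\cdot
\frac{\vartheta(\alpha_i)}{22000}.
\]
Suppose that
\begin{equation}\label{window}
\frac{2\check e}\varepsilon\le\Lambda\le\frac{\varepsilon\hat e}{10}.
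\end{equation}
Then the scheme \eqref{scheme} with $f=0$ has a solution with $u^0\neq0$ and
\[
u^{3n}=(-\mu)^nu^0\quad(n\ge0),\qquad\mu>\exp(\varepsilon/10).
\]
\end{theorem}

\begin{proof}
By \eqref{norm}, $\|K\|\le\Lambda$. By \eqref{sector}, $\det(E_m+K)>0$. The
directions other than $i$ contribute only to the diagonal of the principal
submatrix of $K$ on $z_1,z_2,z_3$. Its off-diagonal entries are therefore those of
the leading $3\times3$ block of $\eta_iK_{\alpha_i}$. By Lemma~\ref{lem:defect},
\[
\mathcal D_K(z_3,z_2,z_1)<0,\qquad
\delta_K(z_3,z_2,z_1)=\eta_i\,\delta_{K_{\alpha_i}}(1,2,3)>\varepsilon\Lambda .
\]
Now apply Lemma~\ref{lem:cycle}.
\end{proof}

\begin{corollary}\label{cor:main}
For every $d\ge1$ and all $\alpha_1,\dots,\alpha_d\in(1,2)$,
\[
4\cdot10^4\vartheta^{-2}\le\chi_*\le10^{10}\vartheta^{-2}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{stab}. For the upper bound, choose $i$ with
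$\vartheta(\alpha_i)=\vartheta$, and choose positive mesh ratios with
$\eta_i\Lambda_{\alpha_i}\ge0.99\Lambda$. Then
$20/\varepsilon^2<10^{10}\vartheta^{-2}$. A common rescaling of the ratios changes
$\Lambda$ and leaves $\varepsilon$ fixed. Hence \eqref{window} can be met whenever
$\hat e/\check e\ge10^{10}\vartheta^{-2}$.
\end{proof}

\begin{remark}
In this proof, the growth exponent per step is at least
$\varepsilon/30\ge\vartheta/(7\cdot10^5)$. By Remark~\ref{rem:growth}, no
coefficient gives more than $\vartheta/104$. The worst growth exponent is
therefore of exact order $\vartheta$.
\end{remark}

The coefficient of Example~\ref{ex:coef} depends on the mesh. We next show that
convergence also fails for one fixed equation, and that hypothesis (b) of
Corollary~\ref{cor:conv} cannot be dropped at even one point.

\begin{theorem}\label{thm:diverge}
Let $d=1$, $\Omega=(0,1)$, $T=\kappa_1=1$, $1<\alpha<2$ and
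$\hat e/\check e\ge10^{10}\vartheta^{-2}$. There are a coefficient
$e:[0,1]^2\to[\check e,\hat e]$, of class $C^\infty$ away from $(0,0)$, and meshes
$(N_n,M_n)$ with the following properties. As $n\to\infty$, $N_n\to\infty$ and
$\Delta t_n/h_n^\alpha$ has a positive finite limit. For every $u$ in a dense
$G_\delta$ subset of $\mathcal U$,
\[
\limsup_{n\to\infty}\ \exp(-M_n^\gamma)\operatorname{Err}_{N_n,M_n}(u)=\infty
\qquad\text{for all }\gamma<1 .
\]
\end{theorem}

\begin{proof}
Here $\varepsilon=\vartheta/22000$, and the ratios $\eta_1$ satisfying
\eqref{window} form an interval with nonempty interior. Fix $\eta_*$ in that
interior and couple $M$ to $N$ by $M=\lceil(N+1)^\alpha/(2\eta_*)\rceil$. Then
$\eta_1\to\eta_*$, so Theorem~\ref{thm:unstable} applies for all large $N$.

Start with $T_1=1$. Given $T_n$, choose $N_n\ge n$ so large that
Theorem~\ref{thm:unstable} applies and $M_n\ge(6n/T_n)^n$. Put
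\[
T_{n+1}=\frac{\Delta t_n}4,\qquad J_n=\Big\lfloor\frac{T_nM_n}3\Big\rfloor .
\]
Then $T_{n+1}\le T_n/24$. Since $T_nM_n\ge6nM_n^{1-1/n}$, we also have
\begin{equation}\label{Jn}
J_n\ge nM_n^{1-1/n}.
\end{equation}

During its first $3J_n$ steps, the $n$th mesh samples $e$ only in the strip
$T_{n+1}<t<T_n$. These strips are disjoint. Consider the $3J_n$ sampling points at
which Example~\ref{ex:coef} prescribes the value $\check e$ during these steps.
Around each one, choose a smooth bump with values in $[0,1]$ that equals $1$ at
the point. Take the supports to be disjoint discs inside the strip, of radius less
than $h_n$, that contain no other sampling point of the $n$th mesh. Let $e$ be
$\hat e$ minus $\hat e-\check e$ times the sum of all bumps over all $n$.

The $n$th family of bumps is supported in $[0,4h_n]\times[0,T_n]$. Hence $e$ is
smooth away from the origin. On the $n$th mesh, it agrees with
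Example~\ref{ex:coef} for the first $3J_n$ steps.

Let $v_n$ be the initial vector given by Theorem~\ref{thm:unstable} on that mesh,
normalized by $\|v_n\|_\infty=1$. Fix
$\varphi\in C_c^\infty(-\frac14,\frac14)$ with $\varphi(0)=1$, and put
\[
u_n(x,t)=\varphi(t/\Delta t_n)\sum_{j=1}^{N_n}(v_n)_j\,\varphi(x/h_n-j).
\]
Then $u_n\in\mathcal U$ and $\|u_n\|_{C^k}=O(M_n^k)$ for each $k$. Both $u_n$ and
its source term vanish for $t\ge\Delta t_n/4$. On the $n$th mesh, the numerical
solution therefore solves the homogeneous scheme with initial vector $v_n$, while
the exact solution is zero at all later time levels. At step $3J_n$ we get
\[
\operatorname{Err}_{N_n,M_n}(u_n)\ge h_n^{1/2}\exp(\varepsilon J_n/10).
\]

The error on a fixed mesh depends linearly and continuously on $u$. Hence
\[
\pi_n(u)=\exp(-\varepsilon J_n/20)\operatorname{Err}_{N_n,M_n}(u)
\]
is a continuous seminorm on $\mathcal U$. By \eqref{Jn},
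$\pi_n(u_n)/\|u_n\|_{C^k}\to\infty$ for every $k$, so the family $(\pi_n)$ is not
equicontinuous. By the Banach--Steinhaus theorem \cite[Theorem 2.5]{Rudin}, the
$G_\delta$ set on which $\sup_n\pi_n(u)=\infty$ has a meagre complement, and so it
is dense. Finally, \eqref{Jn} gives $\varepsilon J_n/20\ge M_n^\gamma$ for each
$\gamma<1$ and all large $n$.
\end{proof}

\begin{remark}
Every linear system in Theorem~\ref{thm:diverge} is covered by the
mesh-independent GMRES bound of \cite[Theorem 3.7]{She}. The divergence occurs with
exact solves, so a better preconditioner cannot remove it. The symmetric scheme of
\cite[Theorem 2.2]{HQHL} converges on the same problems.
\end{remark}

Our last result shows that the instability does not depend on the particular
weights, or on the value $\alpha/24$ in the average.

\begin{theorem}\label{thm:general}
In the setting of Lemma~\ref{lem:entries}, assume that
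$\sum_js_j\exp(\mathrm ij\theta)\ge0$ and that $j^{1+\alpha}s_j$ has a finite
nonzero limit as $j\to\infty$, for some $\alpha>0$. Then there are
$0<\check e<\hat e$ and $\mu_0>1$ with the following property. For all sufficiently
large $N$, there is a three-periodic sequence of diagonal matrices $E_m$ with
entries in $\{\check e,\hat e\}$ for which the homogeneous scheme \eqref{scheme}
with $K=K^{(N)}$ has a solution $u^{3n}=(-\mu)^nu^0\neq0$ with $\mu\ge\mu_0$.
\end{theorem}

\begin{proof}
The sequence $k$ is the convolution of $s$ with
$\frac{1+\rho}{1-\rho}(-\rho)^{|j|}$, whose sum is $1$. By dominated convergence,
$j^{1+\alpha}k_j$ has the same nonzero limit as $j^{1+\alpha}s_j$. Fix $l\ge1$ with
$k_l\ne0$. By \eqref{limit}, as $j\to\infty$,
\[
\mathcal D_{K^\infty}(1,j,j+l)
=\rho k_l\,(k_jk_{j+l-1}-k_{j-1}k_{j+l})+O(\rho^j).
\]
Suppose that all these defects vanish. Then the ratios $R_j=k_{j+l}/k_j$, defined
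for large $j$, satisfy $R_j-R_{j-1}=O(j^{2+2\alpha}\rho^j)$. Since $R_j\to1$, the
series $\sum|R_j-1|$ converges. For a large fixed $j$, the product
$k_{j+nl}=k_jR_jR_{j+l}\cdots R_{j+(n-1)l}$ then has a nonzero limit as
$n\to\infty$. This contradicts $k_j\to0$.

Hence some ordered triple has $\mathcal D_{K^\infty}(j_0,j_1,j_2)<0$. Put
\[
\Lambda=\frac{\sum_j|s_j|}{1-4\beta},\qquad
\varepsilon=\frac{\delta_{K^\infty}(j_0,j_1,j_2)}{2\Lambda},\qquad
\check e=\frac{\varepsilon\Lambda}2 .
\]
Then $\|K^{(N)}\|\le\Lambda$. The generating function of $k$ is nonnegative and not
identically zero, so $|k_j|\le k_0$ and $K^\infty_{jj}\ge(1-\rho)k_0>0$. Choose
$\hat e\ge10\Lambda/\varepsilon$ so large that
$0<\Lambda^2/(\hat e-\Lambda)<(1-\rho)k_0/2$.

Let $E_m$ be as in Lemma~\ref{lem:cycle}, with $m\in\{0,1,2\}$. Deleting row and
column $j_m$ of $E_m+K^{(N)}$ leaves a block with a positive determinant. Its
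Schur complement is at least $K^{(N)}_{j_mj_m}-\Lambda^2/(\hat e-\Lambda)$, which
is positive for large $N$. Thus all hypotheses of Lemma~\ref{lem:cycle} hold for
large $N$, and we may take $\mu_0=\exp(\varepsilon/10)$.
\end{proof}

\section{Conclusions}\label{sec:end}

Two-sided bounds on the coefficient suffice for mesh-independent GMRES convergence
at each time level of the quasi-compact scheme. They suffice for the stability of
the scheme only up to a contrast of order $(2-\min_i\alpha_i)^{-2}$. The threshold
is large. In particular, the coefficients in the experiments of \cite{She} have
contrast below $11$ and lie well inside the stable range. But it is finite for all
fractional orders, and at high contrast one point of discontinuity can destroy
convergence.

Two questions remain open. The constants in \eqref{main} are far apart, and we have
not determined the exact value of $\chi_*$. Also, for fixed $\check e$ and $\hat e$,
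our examples need $\Delta t$ comparable to $h_i^{\alpha_i}$. We do not know whether a
bounded discontinuous coefficient can cause divergence under other refinement
rules, such as $M=N^2$.

\section*{Appendix A}

We prove Lemma~\ref{lem:defect}. Both inequalities are strict, so by
Lemma~\ref{lem:entries} it suffices to prove them for $K^\infty$. Put
$\sigma=\alpha/2\in(\frac12,1)$, $\beta=\sigma/12$ and $c=(1+\rho)^2$. Then
$\rho=c\beta$ and $0<\rho<5-2\sqrt6<0.102$. By \eqref{weights},
\begin{equation}\tag{A1}
s_0\ge2|s_1|,\qquad
\frac{s_2}{s_1}=\frac{1-\sigma}{2+\sigma}\le\frac15,\qquad
\frac{s_3}{s_2}=\frac{2-\sigma}{3+\sigma}\ge\frac14,\qquad
\frac{s_4}{s_3}\le\frac59,
\end{equation}
and
\begin{equation}\tag{A2}
\frac{s_2^2}{s_1s_3}=1-\frac{1+2\sigma}{4-\sigma^2}\le\frac7{15}<0.47 .
\end{equation}

Define $p_j=-(k_j+\rho k_{j-1})$. The recurrence for $k_j$ becomes
$p_j+\rho p_{j+1}=-cs_j$. Since $(p_j)$ is bounded,
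$p_j=c\sum_{l\ge0}(-\rho)^l|s_{j+l}|$ for $j\ge1$. The terms alternate in sign and
decrease in size, so
\[
0<c\,(|s_j|-\rho|s_{j+1}|)\le p_j\le c\,|s_j|\qquad(j\ge1).
\]
Write $p=p_2$, $r=p_3$ and
\[
x=-(1-\rho^2)k_1=p_1-\rho p_0=(1+\rho^2)p_1+\rho cs_0 .
\]
From (A1) we obtain
\begin{equation}\tag{A3}
x\ge c(1+\rho)|s_1|,\qquad
\max(p,r)\le c|s_2|\le\frac x5,\qquad
r\ge0.94\,c|s_3|\ge\rho p .
\end{equation}

Put $y=(1+\rho^2)x+\rho^3p$. Substituting $k_2=-p-\rho k_1$ and $k_3=-r-\rho k_2$
into \eqref{limit} gives
\begin{align*}
K^\infty_{12}&=-x-\rho p,&K^\infty_{23}&=-y+\rho^2r,&
K^\infty_{31}&=\rho x-p,\\
K^\infty_{21}&=-x,&K^\infty_{32}&=-y,&
K^\infty_{13}&=\rho x-(1-\rho^2)p-\rho r .
\end{align*}
Therefore
\begin{align*}
\mathcal D_{K^\infty}(1,2,3)
&=\rho y(xr-p^2)+\rho^2r(x+\rho p)(p-\rho x)\\
&=\rho\big[x^2r-(1+\rho^2)xp^2+\rho xpr+\rho^2p^2(r-\rho p)\big].
\end{align*}
The last two terms in the bracket are nonnegative. By (A3) and (A2),
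\[
\mathcal D_{K^\infty}(1,2,3)
\ge\rho cx^2\Big(0.94\,|s_3|-\frac{s_2^2}{|s_1|}\Big)
\ge0.47\,\rho c\,|s_3|\,x^2>0 .
\]

By (A3), the moduli of $K^\infty_{12}$, $K^\infty_{21}$, $K^\infty_{23}$,
$K^\infty_{32}$, $K^\infty_{31}$, $K^\infty_{13}$ are at most $x$ times $1.021$,
$1$, $1.011$, $1.011$, $0.2$, $0.221$, respectively. Their squares sum to at most
$4.2x^2$. Hence
\begin{equation}\tag{A4}
\delta_{K^\infty}(1,2,3)\ge0.223\,c^2\beta\,|s_3| .
\end{equation}

It remains to bound $|s_3|$ and $c^2$. By \eqref{weights} and \eqref{s0},
\[
|s_3|\ge\sigma(1-\sigma)\,
\frac{(1+\sigma^2)(2-\sigma)}{(1+\sigma)(2+\sigma)(3+\sigma)}
\ge\frac{\sigma(1-\sigma)}{12}.
\]
The last step uses the identity
\[
12(1+\sigma^2)(2-\sigma)-(1+\sigma)(2+\sigma)(3+\sigma)
=(1-\sigma)(18-5\sigma+13\sigma^2).
\]
Thus $\beta|s_3|\ge\vartheta(\alpha)/1152$. Since
$1-4\beta=(1-\rho)^2/(1+\rho)^2$, we also have
$c^2=2^{-\alpha}(1-\rho^2)^2\Lambda_\alpha\ge0.244\,\Lambda_\alpha$. Inserting both
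bounds into (A4) gives
\[
\delta_{K^\infty}(1,2,3)\ge\frac{0.223\cdot0.244}{1152}\,
\vartheta(\alpha)\Lambda_\alpha
>\frac{\vartheta(\alpha)}{22000}\,\Lambda_\alpha ,
\]
as required.

\section*{Appendix B}

We check that the usual consistency estimate (compare \cite[Appendix B]{She}) uses
no regularity of $e$. Let $u\in\mathcal U$, and define $R^m$ by
\[
\Delta t\,R^m=BE_m(U^{m+1}-U^m)+BK(U^{m+1}+U^m)-\Delta t\,F^m .
\]
Let $\bar u$ and $\delta_tu$ be the mean and the difference quotient of
$u(\cdot,t_m)$ and $u(\cdot,t_{m+1})$. Let $\delta_i$ be the fractional centered
difference in direction $i$, whose Fourier symbol is
$-|2h_i^{-1}\sin(\xi_ih_i/2)|^{\alpha_i}$. The function $u$ vanishes outside
$\Omega$, and $\delta_i\bar u$ vanishes on the faces $x_l\in\{L_l,R_l\}$ for
$l\ne i$. Hence $R^m$ consists of the interior nodal values of
\[
\Big(\prod_l\mathcal H_l\Big)\big[e\,(\delta_tu-\partial_tu)\big]
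+\sum_{i=1}^d\kappa_i\Big(\prod_{l\ne i}\mathcal H_l\Big)
\Big[\mathcal H_i\partial_{x_i}^{\alpha_i}(u-\bar u)
+(\mathcal H_i\partial_{x_i}^{\alpha_i}-\delta_i)\bar u\Big],
\]
where $e$, $u$ and $\partial_tu$ are evaluated at $t_{m+1/2}$.

The averages do not increase the maximum norm. By Taylor's formula and
$e\le\hat e$, the terms containing $\delta_tu-\partial_tu$ and $u-\bar u$ are
$O(\Delta t^2)$. For the last term, we use
\[
\Big|\Big(1-\frac\alpha6\sin^2\frac\theta2\Big)|\theta|^\alpha
-\Big|2\sin\frac\theta2\Big|^\alpha\Big|\le C|\theta|^{4+\alpha}
\qquad(\theta\in\mathbb R).
\]
The spatial Fourier transform of $u$ decays rapidly, uniformly in $t$. Fourier
inversion therefore bounds that term by $Ch_i^4$. Thus
$\|R^m\|_\infty\le C(\Delta t^2+\sum_ih_i^4)$, where $C$ depends on $e$ only
through $\hat e$.

\end{document}
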